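# Global existence and uniform stability of damped, nearly circular whirling of an elastic string

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the out-of-plane vibrations of a viscously damped Kirchhoff string with fixed ends, when every Fourier mode is launched along a circle or close to one. The departure from circular motion is measured by an explicit second-order quantity, which is assumed not to exceed $4/9$ of the square of the damping coefficient. The initial shape may be any $H^1_0$ function, of any size. We prove that the motion exists for all time and is unique among finite-energy solutions obeying the energy inequality. Any other solution of that class approaches it exponentially, in proportion to their initial distance, when distance is measured modulo a rotation or reflection of each mode. After an exactly circular launch the tension never increases and no mode ever gains energy. The proofs rest on an exact scalar identity and a relative energy functional.

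## 1. Introduction

A stretched wire can swing round the line through its supports like a skipping rope. Kirchhoff's model [12], extended to motion out of a plane by Anand [1], describes the transverse deflection $\mathbf u(x,t)\in\mathbb R^2$ by

$$
\mathbf u_{tt}+2\delta\,\mathbf u_t=T(t)\,\mathbf u_{xx},\qquad T=a^2+bS,\qquad S=\int_0^l|\mathbf u_x|^2\,dx, \tag{1}
$$

where $a,b,\delta,l$ are positive constants. We call $T$ the tension. The end and initial conditions are

$$
\mathbf u(0,t)=\mathbf u(l,t)=0,\qquad \mathbf u(\cdot,0)=\mathbf u_0\in H^1_0,\qquad \mathbf u_t(\cdot,0)=\mathbf u_1\in L^2, \tag{2}
$$

and the energy, with $\|\cdot\|$ the $L^2$ norm, is

$$
E=\tfrac12\|\mathbf u_t\|^2+\tfrac12a^2S+\tfrac14bS^2. \tag{3}
$$

Gorain and Bose [9] proved that

$$
E(t)\le M_0e^{-\mu_0t}E(0), \tag{4}
$$

with $M_0,\mu_0>0$ depending only on $a,l,\delta$. They state (4) for data as in (2), taking the solution as given. We shall use it only for solutions with finitely many modes, where their calculation applies directly.

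The existence theory is much more restricted than (2). Analytic data give global solutions, a result going back to Bernstein [3], and local well-posedness holds in $H^{3/2}\times H^{1/2}$ (Arosio and Panizzi [2]). With damping, global solutions were obtained by de Brito [4] and Yamada [18] for small regular data, and by Nishihara [16] for small perturbations of very smooth data. Manfrin [13] obtained them for an open dense subset of $H^r\times H^{r-1}$, $r\ge3/2$.

Below that regularity the closest results concern undamped equations. Martinez [15] constructs local weak solutions of small energy in $H^{5/4}\times H^{1/4}$. Ghisi and Gobbino [8] construct global finite-energy solutions for data with very large spectral gaps. They point out that uniqueness of weak solutions was known only for data with finitely many modes. Campos, Killip and Vişan [5] reach all finite-energy data, again without uniqueness, for a different, integrable tension law due to Pokhozhaev [17]. None of these existence results uses the second transverse direction. Free whirling has been studied for special motions, for instance steady modes by Caughey [6] and a single mode of the undamped equation (1) by Marchionna [14].

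Our question comes from the following observation. A mode that moves on a circle makes a constant contribution to $S$. So when $\delta=0$, every $H^1_0$ shape can be set whirling at constant tension, by giving each mode the appropriate circular velocity. Damping destroys these solutions. The tension falls, the circles become ellipses, and the ellipses make the tension oscillate, which may feed energy to higher modes. Weak damping gives no small parameter, since at large amplitude $T'/T$ is of the same order as the damping that has to absorb it. *Does a whirl of arbitrary shape and amplitude survive the damping?*

We show that it does, for every $\delta>0$. Theorem 1 gives global existence, and uniqueness under the energy inequality, for an explicit set of nearly circular launches. It imposes no smallness, spectral gap or extra smoothness on $\mathbf u_0$. Theorem 2 extends (4) from the state of rest to each of these motions, modulo the symmetries of the modes and with a constant depending on the energy of the whirl.

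## 2. Ellipticity of the system

Identify $\mathbb R^2$ with $\mathbb C$, put $y\cdot z=\operatorname{Re}(y\bar z)$, and write

$$
\mathbf u=\sqrt{2/l}\,\sum_{n\ge1}q_n(t)\sin k_nx,\qquad k_n=\frac{n\pi}{l},\qquad S=\sum_n k_n^2|q_n|^2. \tag{5}
$$

We call $\mathbf u$ a *solution* on $[0,t_*)$ if $E$ is locally bounded, each $q_n$ has a locally Lipschitz derivative, and almost everywhere

$$
q_n''+2\delta q_n'+k_n^2Tq_n=0. \tag{6}
$$

A solution is *dissipative* if it obeys the energy inequality

$$
E(t)+2\delta\int_s^t\|\mathbf u_t\|^2\,d\tau\le E(s),\qquad 0\le s\le t<t_*. \tag{7}
$$

The energy and angular momentum of the $n$th mode are

$$
e_n=\tfrac12\left(|q_n'|^2+k_n^2T|q_n|^2\right),\qquad L_n=\operatorname{Im}(\bar q_nq_n').
$$

By (6),

$$
L_n(t)=e^{-2\delta t}L_n(0). \tag{8}
$$

If the tension were frozen and the damping removed, the mode would trace the ellipse $q_n\cos\phi+(k_n\sqrt T)^{-1}q_n'\sin\phi$. Let $A_n\ge B_n\ge0$ be its semi-axes. We define the *ellipticity* of the system by

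$$
Y=b\sum_nk_n^4(A_n-B_n)^2=\frac bT\sum_nk_n^2\min_\pm\left|q_n'\pm ik_n\sqrt T\,q_n\right|^2. \tag{9}
$$

Thus $Y(0)=0$ means that $q_n'(0)=\pm ik_n\sqrt{T(0)}\,q_n(0)$, with signs that may depend on $n$. Every $\mathbf u_0\in H^1_0$ admits such *circular launches*, and for them $\mathbf u_1\in L^2$. Finally, put $\theta=bS/T\in[0,1)$.

**Theorem 1.** *Let $\mathbf u_0\in H^1_0$ and $\mathbf u_1\in L^2$ satisfy*

$$
Y(0)\le\tfrac49\delta^2. \tag{10}
$$

*Then (1)–(2) has exactly one dissipative solution on $[0,\infty)$. It belongs to $C([0,\infty);H^1_0)\cap C^1([0,\infty);L^2)$, satisfies (4), and satisfies (7) with equality. Its tension is of class $C^1$, and*

$$
-4\delta<\frac{T'}{T}<\frac43\delta,\qquad Y\le4\delta^2. \tag{11}
$$

*If $Y(0)=0$, then every $e_n$ is non-increasing and*

$$
-\frac{8\theta}{2+\theta}\,\delta\le\frac{T'}{T}\le0,\qquad Y\le4\delta^2\theta. \tag{12}
$$

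We construct the solution here and prove uniqueness in §3.

Applying a fixed orthogonal map to each mode preserves (6), $T$, $E$ and $Y$. By (8), we may therefore reflect some modes and assume $L_n\ge0$ for all $n$ and $t$. Set

$$
c=\sqrt T,\qquad w_n=q_n'-ick_nq_n,\qquad W=\sum_nk_n^2|w_n|^2,\qquad p=\frac{T'}T.
$$

Since $|q_n'+ick_nq_n|^2-|w_n|^2=4ck_nL_n\ge0$, we have $Y=bW/T$.

*An exact identity.* Suppose first that only finitely many modes are present. The solution is then smooth, and it is global because $E$ does not increase. From (6) and $c'=cp/2$,

$$
w_n'=-(2\delta+ick_n)w_n-\tfrac12(4\delta+p)\,ick_nq_n.
$$

With $X=c\sum k_n^3\,(iq_n)\cdot w_n$, this gives

$$
W'=-4\delta W-(4\delta+p)X. \tag{13}
$$

The quantity $X$ cannot be bounded by $E$ and $W$, but it can be eliminated. Indeed,

$$
S'=2\sum_nk_n^2\,q_n\cdot w_n,\qquad S''+2\delta S'=2\sum_nk_n^2\left(|q_n'|^2-c^2k_n^2|q_n|^2\right)=2W+4X. \tag{14}
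$$

As $bS'=pT$ and $bS''=(p'+p^2)T$, we get $4bX/T=p'+p^2+2\delta p-2Y$. Hence (13) becomes

$$
Y'=-(4\delta+p)\left(Y+\frac{bX}T\right)=-\tfrac14(4\delta+p)\left(2Y+p'+p^2+2\delta p\right).
$$

The term containing $p'$ is an exact derivative. We therefore define

$$
Z=Y+\delta p+\tfrac18p^2,\qquad \Lambda=e^{2\delta t}c. \tag{15}
$$

Then $Z'=-\frac12(4\delta+p)(Z+\frac38p^2)$ and $\Lambda'=\frac12(4\delta+p)\Lambda$, that is,

$$
(\Lambda Z)'=-\tfrac38\,p^2\,\Lambda'. \tag{16}
$$

Correcting a second-order energy by a multiple of $(S')^2$ is the device behind Pokhozhaev's conservation law [17]. The additional step here is the subtraction of the angular momenta: $W=2\sum k_n^2(e_n-ck_nL_n)$ can be finite although $\sum k_n^2e_n$ diverges.

*An invariant region.* Schwarz's inequality in the first formula of (14) gives

$$
p^2\le4\theta Y,\qquad\text{and so}\qquad Z\ge\tfrac38p^2+\delta p. \tag{17}
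$$

Consequently $Z<2\delta^2$ implies $(3p-4\delta)(p+4\delta)<0$, which is the first assertion of (11). By (10) and (17),

$$
Z(0)\le Z_*:=\tfrac23\delta^2\left(1+2\sqrt{\theta(0)}\right)<2\delta^2.
$$

On any interval $[0,t_1]$ where $p\ge-4\delta$, the function $\Lambda$ is non-decreasing, and (16) yields

$$
Z(t)\le Z(0)\frac{\Lambda(0)}{\Lambda(t)}\le\max\{Z(0),0\}. \tag{18}
$$

So there is no first time at which $Z=2\delta^2$. Therefore (18) and $Z\le Z_*$ hold for all $t$. Since $Y\le Z+2\delta^2$, this proves (11).

Next, (17) gives $Y\le Z+\delta|p|\le Z+\frac12Y+2\delta^2\theta$. Together with (18) and $c\ge a$, this yields

$$
Y\le2Z+4\delta^2\theta\le4\delta^2\left(\frac{c(0)}ae^{-2\delta t}+\theta\right). \tag{19}
$$

If $Y(0)=0$, then $Z(0)=0$, and so $Z\le0$ throughout. In this case

$$
0\ge\theta Z\ge\tfrac18(2+\theta)p^2+\theta\delta p.
$$

This and the first inequality of (19) prove (12). The claim about the modal energies follows from

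$$
e_n'=-2\delta|q_n'|^2+\tfrac12k_n^2T'|q_n|^2\le\max\{p,0\}\,e_n. \tag{20}
$$

*Passage to infinitely many modes.* Let $\mathbf u^N$ be the solution whose modes $n>N$ vanish and whose other modes start from

$$
q_n^N(0)=q_n(0),\qquad (q_n^N)'(0)=\frac{c^N(0)}{c(0)}\,q_n'(0).
$$

The factor $c^N(0)/c(0)\le1$ leaves the first $N$ ellipses unchanged. Thus $Y^N(0)\le Y(0)$, and likewise for $E$, $\theta$ and $e_n$. The preceding bounds therefore hold uniformly in $N$. In particular, (20) gives $e_n^N(t)\le e^{4\delta t/3}e_n(0)$.

The tensions $T^N$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly to some $T$. By continuous dependence for (6), each $q_n^N$ converges locally in $C^1$ to a solution $q_n$ of (6) with the prescribed data. The summable bound on $e_n^N$ makes $(\mathbf u^N,\mathbf u^N_t)$ converge in $H^1_0\times L^2$, locally uniformly in time. Hence $T=a^2+bS$, and both (4) and the energy equality pass to the limit.

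Fatou's lemma gives $Y\le\liminf Y^N$. The terms $n>m$ of the series for $(S^N)'$ in (14) contribute at most

$$
2\Big(W^N\sum_{n>m}k_n^2|q_n^N|^2\Big)^{1/2}.
$$

This tends to zero as $m\to\infty$, uniformly in $N$ and locally uniformly in $t$. It follows that $T\in C^1$, that the first formula of (14) holds for $\mathbf u$, and that $p^N\to p$. So $Z\le Z_*$, (11), (17), (19) and (20) hold for $\mathbf u$, as does (12) when $Y(0)=0$. This proves the theorem apart from uniqueness.

*Remark.* By (20), any additional Sobolev regularity of the data persists. For planar motion $B_n=0$ and $Y=b(\|\mathbf u_{xx}\|^2+\|\mathbf u_{xt}\|^2/T)$, so (10) is then a small-data condition of the classical kind [4, 18]. The gain comes entirely from whirling. The lower bound for $T'/T$ in (12) is sharp, as shown in the Appendix. We make no such claim for the constant $4/9$.

## 3. Relative energy of the system

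Let $\mathbf u$ be the solution just constructed. Let $\tilde{\mathbf u}$ be any dissipative solution of the same equation, with its quantities marked by a tilde, and put $\Delta=\tilde T-T$. A small difference of tension produces a large difference of phase in a high mode. We therefore compare the two motions modulo the symmetries of each mode:

$$
d_n^2=\min_{R\in O(2)}\left\{|R\tilde q_n'-q_n'|^2+k_n^2T|R\tilde q_n-q_n|^2\right\},\qquad D=\frac12\sum_nd_n^2+\frac{\Delta^2}{4b}. \tag{21}
$$

When $\mathbf u=0$, $D$ is exactly the energy $\tilde E$.

Let $\nu=\sqrt{\max\{\delta^2-\pi^2a^2/l^2,\,0\}}$ if $\delta\ne\pi a/l$. If $\delta=\pi a/l$, fix any $\nu\in(0,\delta)$. Put $\mu=2(\delta-\nu)>0$.

**Theorem 2.** *Let $\mathbf u$ be the solution constructed in §2 under the assumption (10). Every dissipative solution $\tilde{\mathbf u}$ satisfies, on its interval of existence,*

$$
D(t)\le Me^{-\mu t}D(0), \tag{22}
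$$

*where $M$ depends only on $a,b,l,\delta,\nu$ and the initial energy $E(0)$ of $\mathbf u$.*

No smallness of $D(0)$ is required, and $\tilde Y$ may be infinite. The proof follows the relative energy method (see Dafermos [7]). The usual form of that method needs a smooth reference solution, and we replace smoothness by the bound on $W$.

Below, $C$ denotes positive constants with the same dependence as $M$. We may assume $L_n,\tilde L_n\ge0$, since reflecting modes does not change $D$. By (4), (17) and (19), we have $a^2\le T\le C$ and

$$
\int_0^\infty f\,dt\le C,\qquad f:=|p|+S+\sqrt S+\sqrt W. \tag{23}
$$

Set

$$
z_n=q_n'+\delta q_n,\qquad J_n=k_n^2\Delta\,(\tilde q_n\cdot\tilde z_n-q_n\cdot z_n),\qquad \gamma_n=k_n(|w_n|+|q_n|).
$$

Note that $(\sum\gamma_n^2)^{1/2}\le f$.

*The difference of the tensions.* Let $\hat e_n=\frac12(|\tilde q_n'|^2+k_n^2T|\tilde q_n|^2)$, formed with the reference tension. From (3) and (6),

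$$
\frac{\Delta^2}{4b}=\tilde E-E-\sum_n(\hat e_n-e_n),
$$

$$
(\hat e_n-e_n)'=-2\delta\left(|\tilde q_n'|^2-|q_n'|^2\right)+\left(\tfrac12T'+\delta\Delta\right)k_n^2\left(|\tilde q_n|^2-|q_n|^2\right)-k_n^2\Delta\,q_n\cdot q_n'-J_n.
$$

Integrate over $[s,t]$ and sum. Dominated convergence applies to the first three terms on the right, because the energies are locally bounded and $\sum k_n^2|q_n\cdot q_n'|\le\sqrt{SW}$. Hence the series $\sum\int_s^tJ_n$ converges too. The second and third terms sum to

$$
\left(\tfrac12T'+\delta\Delta\right)\frac\Delta b-\frac{\Delta T'}{2b}=\frac{\delta\Delta^2}b.
$$

Using (7) for $\tilde{\mathbf u}$ and the energy equality for $\mathbf u$, we obtain

$$
\left[\frac{\Delta^2}{4b}\right]_s^t\le\sum_n\int_s^tJ_n\,d\tau-\frac\delta b\int_s^t\Delta^2\,d\tau. \tag{24}
$$

We shall cancel the $J_n$ one at a time. For each $n$ we construct a locally Lipschitz function $V_n\ge0$, with $\sum V_n$ locally bounded, such that

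$$
d_n(t)^2\le CV_n(t),\qquad V_n(0)\le Cd_n(0)^2, \tag{25}
$$

and, almost everywhere,

$$
V_n'+\mu V_n+J_n\le CfV_n+C\gamma_n|\Delta|\sqrt{V_n}. \tag{26}
$$

We drop the index $n$ from $k,q,z,w$.

*Modes with $ka\le\delta$.* There are finitely many of these, and if there are any then $\nu>0$. Let $R$ attain the minimum in (21) at $t=0$, and put

$$
y=R\tilde q-q,\qquad h=R\tilde z-z,\qquad V_n=\tfrac12\left(|h|^2+\nu^2|y|^2\right).
$$

Then (25) holds. From $y'=h-\delta y$ and $h'=-\delta h+(\delta^2-k^2T)y-k^2\Delta R\tilde q$ we find

$$
V_n'+2\delta V_n+J_n=\left(\nu^2+\delta^2-k^2a^2-k^2bS\right)y\cdot h+k^2\Delta\,y\cdot z.
$$

Here $0\le\delta^2-k^2a^2\le\nu^2$, $|y\cdot h|\le V_n/\nu$ and $|z|\le C\gamma_n$. This proves (26).

*Modes with $ka>\delta$.* Put

$$
\omega=\sqrt{k^2T-\delta^2},\qquad g=\frac{\omega'}{2\omega},\qquad \eta=\frac{k^2\Delta}{2\omega}.
$$

Uniformly over these modes, $k/C\le\omega\le Ck$, $|g|\le C|p|$ and $|\eta|\le Ck|\Delta|$. We use the standard half-wave variables (compare [10]),

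$$
\alpha=z+i\omega q,\qquad \beta=z-i\omega q,
$$

and define $\tilde\alpha,\tilde\beta$ with the *same* $\omega$. Equation (6) becomes

$$
\begin{aligned}
\tilde\alpha'&=(i\omega-\delta)\tilde\alpha+(g+i\eta)(\tilde\alpha-\tilde\beta),\\
\tilde\beta'&=-(i\omega+\delta)\tilde\beta+(-g+i\eta)(\tilde\alpha-\tilde\beta).
\end{aligned}
$$

The pair $\alpha,\beta$ satisfies the same system with $\eta$ replaced by zero.

Since $|\alpha|^2-|\beta|^2=4\omega L_n\ge0$, the function $\alpha$ never vanishes unless the mode is identically zero. Write

$$
\alpha=re^{i\phi},\qquad \beta=\xi e^{i\phi},\qquad |\xi|\le r,
$$

with $r=\xi=0$ for a zero mode, and do the same for $\tilde\alpha,\tilde\beta$. This removal of the phase is a classical analogue of the Holstein–Primakoff substitution [11]. The equation for $\tilde\alpha$ gives

$$
\tilde r'=-\delta\tilde r+g(\tilde r-\operatorname{Re}\tilde\xi)+\eta\operatorname{Im}\tilde\xi,\qquad
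\tilde\phi'=\omega+\frac{\eta(\tilde r-\operatorname{Re}\tilde\xi)-g\operatorname{Im}\tilde\xi}{\tilde r}. \tag{27}
$$

The equation for $\tilde\beta$ then gives

$$
\tilde\xi'=-(2i\omega+\delta)\tilde\xi+gF(\tilde r,\tilde\xi)+\eta P(\tilde r,\tilde\xi), \tag{28}
$$

where

$$
F(r,\xi)=\xi-r+\frac{i\xi\operatorname{Im}\xi}r,\qquad P(r,\xi)=i\left(r-2\xi+\frac{\xi\operatorname{Re}\xi}r\right).
$$

We set $F=P=0$ at the origin, so that (28) also holds for a zero mode. Both functions have bounded derivatives on the convex cone $|\xi|\le r$ away from its vertex, so they are Lipschitz on the cone. Moreover,

$$
\xi\cdot P(r,\xi)=r\operatorname{Im}\xi=-2\omega\,q\cdot z.
$$

Thus, abbreviating the values of $F$ and $P$ along the two motions, $\eta(\tilde\xi\cdot\tilde P-\xi\cdot P)=-J_n$. For $\zeta=\tilde\xi-\xi$, equation (28) now yields

$$
\tfrac12\left(|\zeta|^2\right)'+\delta|\zeta|^2+J_n=g\,\zeta\cdot(\tilde F-F)-\eta\,\xi\cdot(\tilde P-P). \tag{29}
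$$

The large factor $k$ in $\eta$ is accompanied here by $\xi$, which belongs to the nearly circular motion. As $0\le ck-\omega\le\delta$,

$$
|\xi|\le|w|+2\delta|q|,\qquad\text{so}\qquad |\eta\xi|\le C\gamma_n|\Delta|. \tag{30}
$$

It remains to control $\tilde r-r$. First,

$$
d_n/C\le|\tilde r-r|+|\zeta|\le Cd_n. \tag{31}
$$

To see this, note that the norm in (21) is uniformly equivalent to the Euclidean norm in the variables $(\alpha,\beta)$. Rotation through $\phi-\tilde\phi$ gives the left inequality. For the right one, write $r=\max\{|\alpha|,|\beta|\}$ and $\xi=\bar\alpha\beta/r$. These expressions are homogeneous of degree one on $\mathbb C^2$ and locally Lipschitz off the origin, hence globally Lipschitz. They are invariant under rotations, and also under the reflection $q\mapsto\bar q$, which sends $(\alpha,\beta)$ to $(\bar\beta,\bar\alpha)$. This proves (31).

Next we claim that

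$$
|\tilde r-r|\le|\zeta|+Ce^{-\delta t}d_n(0). \tag{32}
$$

Put $\ell=2\sqrt{\omega L_n}$ and $\tilde\ell=2\sqrt{\omega\tilde L_n}$, so that $r^2=|\xi|^2+\ell^2$ and $\tilde r^2=|\tilde\xi|^2+\tilde\ell^2$. By (8), $\ell$ and $\tilde\ell$ equal their initial values times the same factor $\kappa=e^{-\delta t}\sqrt{\omega/\omega(0)}\le Ce^{-\delta t}$.

If $\tilde r(0)\ge2r(0)$, the triangle inequality gives

$$
|\tilde r-r|-|\zeta|\le|\tilde\ell-\ell|\le\kappa\,\tilde r(0)\le2\kappa\left(\tilde r(0)-r(0)\right),
$$

and (32) follows from (31).

If $\tilde r(0)<2r(0)$, then (31) at $t=0$ gives $|\tilde\ell^2-\ell^2|\le C\kappa^2r(0)d_n(0)$. Also $r'\ge-(\delta+2|g|)r$ by (27) with $\eta=0$, so (23) gives $r\ge e^{-\delta t}r(0)/C>0$. Dividing the formula for $\tilde r^2-r^2$ by $\tilde r+r$, we get

$$
|\tilde r-r|\le|\zeta|+\frac{|\tilde\ell^2-\ell^2|}r,
$$

and (32) follows again.

Now define

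$$
V_n=\tfrac12|\zeta|^2+e^{-2\delta t}d_n(0)^2.
$$

By (31) and (32), the bounds (25) hold and $\sum V_n$ is locally bounded. Also $|\tilde F-F|+|\tilde P-P|\le C\sqrt{V_n}$. Since $\mu\le2\delta$, (29) and (30) give (26).

*Summation.* Let $V=\Delta^2/(4b)+\sum V_n$. Integrate (26), sum over $n$ and add (24). The terms $J_n$ cancel, and Schwarz's inequality gives $\sum\gamma_n|\Delta|\sqrt{V_n}\le CfV$. Hence

$$
V(t)-V(s)\le\int_s^t(Cf-\mu)V\,d\tau,\qquad 0\le s\le t.
$$

So $V$ is the sum of a locally absolutely continuous function and a non-increasing one, and $V\exp(\mu t-C\int_0^tf)$ is non-increasing. Now (23) and (25) give (22), and Theorem 2 is proved.

If $\tilde{\mathbf u}$ has the same data as $\mathbf u$, then $D\equiv0$ and $\tilde T=T$. The modes then solve identical linear initial value problems, so $\tilde{\mathbf u}=\mathbf u$. This completes Theorem 1.

*Remark.* For $\delta\ne\pi a/l$, the exponent $\mu$ is the energy decay rate of the linear string. It cannot be increased in Theorem 2, as one sees by taking $\mathbf u=0$ and letting the amplitude of a first-mode solution $\tilde{\mathbf u}$ tend to zero.

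On a bounded time interval, with constants allowed to depend on $\mathbf u$ and the interval, the proof needs only three properties of $\mathbf u$. These are the energy equality, a $C^1$ tension satisfying the first formula of (14), and a bounded $Y$. Any solution with these properties is therefore unique among dissipative solutions.

Theorem 2 also allows large ellipticity, provided the perturbation is small in energy.

**Corollary.** *Let $\mathbf u$ be as in Theorem 1 and let $K>0$. There is $\varepsilon>0$, depending on $\mathbf u$ and $K$, such that all data in $H^1_0\times L^2$ with $\tilde Y(0)\le K$ and $D(0)<\varepsilon$ have exactly one global dissipative solution. Its tension is of class $C^1$.*

To prove this, take $\varepsilon\le1$ and suppose first that $\tilde{\mathbf u}$ has finitely many modes. Put

$$
K'=\tfrac32K+2\delta\sqrt K+2\delta^2,\qquad \tau_m^2=\sum_{n>m}e_n(0).
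$$

By (20) and (23), $e_n(t)\le Ce_n(0)$. By (22), $D\le M\varepsilon$. Split the series (14) for $S'$ and $\tilde S'$ at $n=m$. The products $q_n\cdot w_n=q_n\cdot q_n'$ are invariant under $O(2)$, so the initial parts differ by at most $Ck_m\sqrt\varepsilon$. Estimating the tails by Schwarz's inequality, we find that whenever $\tilde Y\le K'$,

$$
|\tilde p-p|\le C_K\left(k_m\sqrt\varepsilon+\tau_m\right),
$$

where $C_K$ may also depend on $K$.

Since $Z\le Z_*<2\delta^2$, (17) gives $\inf p>-4\delta$. Choosing first $m$ and then $\varepsilon$, we ensure that $\tilde Y\le K'$ implies $\tilde p>-4\delta$. This applies at $t=0$. On the other hand, if $\tilde p\ge-4\delta$ on $[0,t]$, then (17) and (18) give

$$
\tilde Y(t)\le\max\{\tilde Z(0),0\}+2\delta^2\le K'.
$$

Thus $\tilde p$ never reaches $-4\delta$, and $\tilde Y\le K'$ and $|\tilde p|\le2\sqrt{K'}$ for all time.

For general data, the truncations of §2 satisfy the hypotheses when $N$ is large. These two bounds suffice for the passage to the limit made there, and uniqueness follows from the Remark. The corollary is proved.

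## 4. Quasi-steady amplitude law

Gorain and Bose deduce from (4) an upper bound for the amplitude. After a circular launch we can bound it from both sides at all times.

Let $Y(0)=0$ and $L_n\ge0$. Since $L_n=ck_n|q_n|^2+\operatorname{Im}(\bar q_nw_n)$, summing (8) with weights $k_n$ gives

$$
c(0)S(0)e^{-2\delta t}=cS+\sum_nk_n\operatorname{Im}(\bar q_nw_n).
$$

By (12), $W\le4\delta^2S$, so $\sum|w_n|^2\le(2\delta l/\pi)^2S$. Therefore

$$
\left|\,S\sqrt{a^2+bS}-S(0)\sqrt{a^2+bS(0)}\;e^{-2\delta t}\right|\le\frac{2\delta l}\pi\,S,\qquad t\ge0. \tag{33}
$$

Likewise $q_n'=w_n+ick_nq_n$ gives

$$
\left|\,\|\mathbf u_t\|-\sqrt{TS}\,\right|\le\frac{2\delta l}\pi\sqrt S. \tag{34}
$$

In both formulas the relative error is at most $2\delta l/(\pi\sqrt T)$, whatever the shape of the string.

Now let $S(0)\to\infty$. By (12), $T(t)\ge T(0)e^{-8\delta t/3}\to\infty$, so (33) and (34) imply

$$
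\frac{S(t)}{S(0)}\to e^{-4\delta t/3},\qquad \frac{E(t)}{E(0)}\to e^{-8\delta t/3}.
$$

The convergence is uniform over bounded time intervals and over all circular launches. A large whirl thus loses energy at the rate $8\delta/3$, which exceeds the rate $2\delta$ of an underdamped linear string.

## 5. Conclusion

A damped Kirchhoff string of any finite-energy shape and amplitude has a global motion if its launch is nearly circular in the sense of (10). Among solutions obeying the energy inequality, this motion is unique and is exponentially stable modulo the symmetries of its modes. The Cauchy problem for general data, including large planar data, is not settled here.

The proofs use no property of the wave numbers beyond $0<k_1\le k_2\le\cdots\to\infty$. With $\pi/l$ replaced by $k_1$, they apply to the $\mathbb R^2$-valued equation on a bounded domain with Dirichlet conditions. They also apply to the real scalar equation with zero mean on a flat torus, where the sine and cosine coefficients of each wave vector form one complex mode. Circular whirls then correspond to superpositions of travelling waves.

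## Appendix

We show that the coefficient $8\theta/(2+\theta)$ in (12) is sharp. Launch a single mode circularly, and put $\rho=|q|$, $\rho_0=\rho(0)>0$ and $\theta_0=\theta(0)$. By (6) and (8),

$$
\rho''+2\delta\rho'+k^2\left(a^2+bk^2\rho^2\right)\rho=k^2T(0)\rho_0^4\,e^{-4\delta t}\rho^{-3},\qquad \rho'(0)=0.
$$

For $\delta=0$ the solution is constant. Smooth dependence on $\delta$ gives $\rho=\rho_0(1+\delta s+O(\delta^2))$ in $C^1$ on bounded intervals, where

$$
s''+\Omega^2s=-4k^2T(0)\,t,\qquad s(0)=s'(0)=0,\qquad \Omega^2=(4+2\theta_0)k^2T(0).
$$

Thus $s'=-2(1-\cos\Omega t)/(2+\theta_0)$, and

$$
\frac{T'}T=2\theta\frac{\rho'}\rho=-\frac{4\theta_0\delta}{2+\theta_0}(1-\cos\Omega t)+O(\delta^2).
$$

At $t=\pi/\Omega$, the ratio of $T'/T$ to the lower bound in (12) tends to one as $\delta\to0$. Every $\theta_0\in(0,1)$ is obtained by a suitable choice of $\rho_0$.
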